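# Regularity of Directionally Lipschitzian Functions via the Density of Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous function on a Banach space with a Gâteaux smooth renorm, directionally Lipschitzian at a point. Bounkhel and Thibault characterized the directional regularity of $f$ at that point by the closedness of its Hadamard subdifferential together with an equality of domains. We give a short proof of their theorem. Its only external tool is the density of points of subdifferentiability, and it does not require the Clarke subdifferential to be nonempty. When that set is nonempty, the argument also gives their characterizations of Fréchet regularity in Asplund spaces and of proximal regularity in Hilbert spaces.

*AMS subject classification:* Primary 49J52; secondary 49J50, 58C20.
*Keywords:* directional regularity, directionally Lipschitzian function, Hadamard subdifferential, density theorem.

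## 1 Introduction

The calculus of the Clarke subdifferential $\partial^C f$ (see [3]) was carried over to directionally Lipschitzian functions by Rockafellar [11], [12], by means of the generalized directional derivative $f^\uparrow$. Its rules are inclusions. The usual condition that turns them into equalities is

$$(\star)\qquad f^\uparrow(\bar x;\cdot)=f^H(\bar x;\cdot),$$

where $f^H$ is the lower Hadamard directional derivative.

Bounkhel and Thibault [2, Theorem 4.1] found a dual description of this condition. Suppose that the Banach space has a Gâteaux smooth renorm, that $f$ is lower semicontinuous and directionally Lipschitzian at $\bar x$, and that $\partial^Cf(\bar x)\neq\varnothing$. They proved that $(\star)$ holds exactly when its two sides have the same domain and the Hadamard subdifferential is closed at $\bar x$, either for nets or for sequences.

Their proof obtains subgradients from Zagrodny's mean value theorem [14], which in turn needs a fuzzy sum rule (see [13]). It shows that these subgradients are bounded and extracts a limit by the weak-star sequential compactness of the dual ball. It also uses Rockafellar's results on the structure of $f^\uparrow$ and the continuity of convex functions on segments.

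The proof below uses none of these theorems. It applies one basic fact twice: on such a space, a lower semicontinuous function has subgradients at a dense set of points of its graph [1]. The first application is to the minimum of the translates of $f$ along a segment. It gives a mean value inequality with no penalization and no sum rule. The second is to the negative of an upper directional derivative of $f$. It selects directions for which the resulting subgradients converge by themselves, so that neither a bound nor a subsequence is needed.

The individual devices have precedents. Lemma 3.1 is a weak form of Zagrodny's theorem, and no priority is claimed for it. Minimization along a segment is the Rolle argument of [8, Lemma 3.1]. The transfer of subgradients through infimal convolutions goes back at least to Ioffe [6]. The closest work we know is that of Jules and Lassonde [7], who used exact infimal convolutions to estimate directional derivatives by subgradients (see the remarks after Theorem 2.1 in [8]). Lemma 3.2 reproves the little that we need from [11]. Applying the density theorem to the negative of a convex function is an idea of Borwein and Preiss [1], and the convergence argument in Proposition 3.2 is the one behind Šmulian's differentiability criterion (see [10]). What this note contributes is their combination into a direct proof.

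Section 2 fixes the notation and states the density theorem. Section 3 contains the two lemmas and their consequences for limits of subgradients. The theorem of Bounkhel and Thibault is deduced in Section 4, and its Fréchet and proximal counterparts in Section 5.

## 2 Preliminaries

Let $X$ be a real Banach space, let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.), and let $\bar x\in\operatorname{dom}f$. The domain of an extended-real-valued function is the set where it is $<+\infty$. We write $x\to_f\bar x$ when $x\to\bar x$ and $f(x)\to f(\bar x)$. Upper and lower limits in $X$ are taken over full (not punctured) neighbourhoods.

For $x\in\operatorname{dom}f$ and $t>0$ put $\Delta_tf(x;v):=t^{-1}[f(x+tv)-f(x)]$. We use three directional derivatives:

$$f^H(x;h):=\liminf_{t\downarrow0,\ v\to h}\Delta_tf(x;v),$$

$$p(h):=f^\uparrow(\bar x;h):=\sup_{\delta>0}\ \limsup_{x\to_f\bar x,\ t\downarrow0}\ \inf_{\|v-h\|\le\delta}\Delta_tf(x;v),$$

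$$q(h):=\limsup_{x\to_f\bar x,\ t\downarrow0,\ v\to h}\Delta_tf(x;v).$$

It is immediate that $f^H(\bar x;\cdot)\le p$, that $q$ is upper semicontinuous, and that $q(\lambda h)=\lambda q(h)$ for $\lambda>0$. The function $f$ is *directionally Lipschitzian* at $\bar x$ if $q(k)<+\infty$ for some $k$. It is *H-directionally regular* at $\bar x$ if $(\star)$ holds.

The Clarke and Hadamard subdifferentials are

$$\partial^Cf(\bar x):=\{x^*\in X^*:x^*\le p\},\qquad \partial^Hf(x):=\{x^*\in X^*:x^*\le f^H(x;\cdot)\}.$$

The Fréchet subdifferential $\partial^Ff(x)$ consists of the $x^*$ with $f(x+y)-f(x)\ge\langle x^*,y\rangle-o(\|y\|)$ as $y\to0$. The proximal subdifferential $\partial^Pf(x)$ is defined in the same way with $O(\|y\|^2)$ in place of $o(\|y\|)$. These sets are convex, are taken to be empty outside $\operatorname{dom}f$, and satisfy $\partial^Pf\subset\partial^Ff\subset\partial^Hf$. Below, $\partial$ stands for one of $\partial^H,\partial^F,\partial^P$.

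**Definition 2.1** The subdifferential $\partial f$ is *topologically closed* at $\bar x$ if $\partial f(\bar x)$ contains the weak-star limit of every weak-star convergent net $x_j^*\in\partial f(x_j)$ with $x_j\to_f\bar x$. It is *sequentially closed* at $\bar x$ if this holds for sequences.

The property of the pair $(X,\partial)$ that we need is the following.

**(D)** For every l.s.c. $g\colon X\to\mathbb R\cup\{+\infty\}$, every $x\in\operatorname{dom}g$ and every $\varepsilon>0$, there is $z$ with $\|z-x\|<\varepsilon$, $g(z)<g(x)+\varepsilon$ and $\partial g(z)\neq\varnothing$.

Property (D) also applies to a function given only on an open set: restrict it to a closed ball around $x$ and extend it by $+\infty$.

**Theorem 2.1 (density theorem)** *Property* (D) *holds in each of the following cases:*

(a) $\partial=\partial^H$ *and $X$ has an equivalent norm that is Gâteaux differentiable off the origin* (see [1]);

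(b) $\partial=\partial^F$ *and $X$ is an Asplund space* (see [5], [9]);

(c) $\partial=\partial^P$ *and $X$ is a Hilbert space* (see [1], [4]).

Case (a) is a direct reading of the smooth variational principle of [1]. Indeed, $x$ is an almost minimizer of $g$ on a small closed ball. The principle gives a nearby almost minimizer $z$ at which $g+\varphi$ has a local minimum, with $\varphi$ convex, continuous and Gâteaux differentiable. Since $\varphi$ is locally Lipschitzian, $-\varphi'(z)\in\partial^Hg(z)$.

## 3 General Results

In this section $(X,\partial)$ satisfies (D), and $f$ is l.s.c. on $X$ and directionally Lipschitzian at $\bar x\in\operatorname{dom}f$. As $q$ is upper semicontinuous, we may fix an open ball $V$ and a real number $\beta$ with

$$q<\beta\quad\text{on }V.$$

The first lemma does not involve $\bar x$.

**Lemma 3.1** *Let $x\in\operatorname{dom}f$, $v\in X$, $t>0$ and $\gamma\in\mathbb R$ satisfy $\Delta_tf(x;v)>\gamma$. For every $\varepsilon>0$ there are $u\in X$ and $u^*\in\partial f(u)$ such that*

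$$\|u-x\|\le t\|v\|+\varepsilon,\qquad f(u)\le f(x)+t|\gamma|+\varepsilon,\qquad\langle u^*,v\rangle\ge\gamma .$$

**Proof** Put

$$g(z):=\min_{0\le s\le t}\,[f(z+sv)-s\gamma].$$

Since $[0,t]$ is compact, the minimum is attained and $g$ is l.s.c. Also $g(x)\le f(x)$. Decreasing $\varepsilon$, we may assume by lower semicontinuity that

$$f(z+tv)-t\gamma>f(x)+\varepsilon\quad\text{whenever }\|z-x\|<\varepsilon. \tag{1}$$

By (D) there are $z$ and $u^*\in\partial g(z)$ with $\|z-x\|<\varepsilon$ and $g(z)<f(x)+\varepsilon$. Let $s$ attain the minimum defining $g(z)$, and put $u:=z+sv$. Then $f(u)=g(z)+s\gamma$, and the first two estimates follow. Moreover,

$$f(u+y)-f(u)\ge g(z+y)-g(z)\quad\text{for all }y\in X,$$

so $u^*\in\partial f(u)$.

By (1) we have $s<t$. For $0<\tau\le t-s$, the parameter $s+\tau$ is admissible in $g(z-\tau v)$, and hence

$$g(z-\tau v)\le f(u)-(s+\tau)\gamma=g(z)-\tau\gamma .$$

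Therefore $\langle u^*,-v\rangle\le g^H(z;-v)\le-\gamma$. ∎

**Lemma 3.2** *For every $h\in X$,*

(a) $\displaystyle\limsup_{x\to_f\bar x,\ v\to h}f^H(x;v)\le q(h)$;

(b) $\displaystyle p(h)\le\liminf_{e\to h}q(e)$;

(c) $q(h+\varepsilon k)\le p(h)+\varepsilon\beta$ *for all $k\in V$ and $\varepsilon>0$.*

**Proof** For (a), note that $f^H(x;v)\le\limsup_{t\downarrow0}\Delta_tf(x;v)$ and that an iterated upper limit is at most the joint one. For (b), the upper limit indexed by $\delta$ in the definition of $p(h)$ is at most $q(e)$ whenever $\|e-h\|\le\delta$.

For (c), let $\alpha>p(h)$ be real and take any sequences $x_n\to_f\bar x$, $t_n\downarrow0$ and $v_n\to h+\varepsilon k$. The definition of $p(h)$ provides $h_n\to h$ with $\Delta_{t_n}f(x_n;h_n)<\alpha$ for large $n$. By this inequality and lower semicontinuity, $y_n:=x_n+t_nh_n\to_f\bar x$. Since $k_n:=(v_n-h_n)/\varepsilon\to k$, for large $n$ we have

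$$\Delta_{t_n}f(x_n;v_n)=\Delta_{t_n}f(x_n;h_n)+\varepsilon\,\Delta_{\varepsilon t_n}f(y_n;k_n)<\alpha+\varepsilon\beta .$$

Letting $\alpha\downarrow p(h)$ gives (c). ∎

**Proposition 3.1** *If a net $x_j^*\in\partial f(x_j)$ with $x_j\to_f\bar x$ converges weak-star to $x^*$, then $x^*\in\partial^Cf(\bar x)$.*

**Proof** Lemma 3.2(a) gives $x^*\le q$. For $h\in X$ and $k\in V$, part (c) then gives $\langle x^*,h+\varepsilon k\rangle\le p(h)+\varepsilon\beta$. Let $\varepsilon\downarrow0$. ∎

We denote the support function of $\partial f(\bar x)$ by

$$\sigma(h):=\sup\{\langle x^*,h\rangle:x^*\in\partial f(\bar x)\},\qquad\text{with }\sup\varnothing=-\infty.$$

Thus $\sigma\le f^H(\bar x;\cdot)\le p$.

**Proposition 3.2** *If $\partial f$ is sequentially closed at $\bar x$, then $\sigma=p$ on $\operatorname{dom}p$.*

**Proof** Let $h\in\operatorname{dom}p$. We may assume that $p(h)>-\infty$, and we fix a real $\alpha<p(h)$. By Lemma 3.2(b) and (c), for every small $\varepsilon>0$ we have

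$$\alpha<q<+\infty\quad\text{on the open ball }h+\varepsilon V.$$

Apply (D) to the l.s.c. function $-q$ on this ball. We obtain a point $e=h+\varepsilon k$ with $k\in V$, and $\xi\in X^*$ with $-\xi\in\partial(-q)(e)\subset\partial^H(-q)(e)$. In particular,

$$\limsup_{\tau\downarrow0}\frac{q(e+\tau w)-q(e)}{\tau}\le\langle\xi,w\rangle\quad\text{for all }w\in X. \tag{2}$$

We claim that $\xi\in\partial f(\bar x)$. By the definition of $q(e)$, there are $x_n\to_f\bar x$, $t_n\downarrow0$, $v_n\to e$ and real numbers $\gamma_n\to q(e)$ with $\Delta_{t_n}f(x_n;v_n)>\gamma_n$. Lemma 3.1, with tolerance $1/n$, gives $u_n^*\in\partial f(u_n)$ such that

$$u_n\to\bar x,\qquad\limsup_nf(u_n)\le f(\bar x),\qquad\langle u_n^*,v_n\rangle\ge\gamma_n.$$

Thus $u_n\to_f\bar x$ by lower semicontinuity. For $w\in X$ and $\tau>0$, Lemma 3.2(a) yields

$$\limsup_n\,\langle u_n^*,w\rangle\le\limsup_n\frac{\langle u_n^*,v_n+\tau w\rangle-\gamma_n}{\tau}\le\frac{q(e+\tau w)-q(e)}{\tau}.$$

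By (2), $\limsup_n\langle u_n^*,w\rangle\le\langle\xi,w\rangle$. The same holds for $-w$, so $u_n^*\to\xi$ weak-star. Sequential closedness now proves the claim.

Taking $w=e$ in (2) and using the homogeneity of $q$, we get $q(e)\le\langle\xi,e\rangle$. Also $\langle\xi,k\rangle\le f^H(\bar x;k)\le q(k)<\beta$. Hence

$$\alpha<q(e)\le\langle\xi,h\rangle+\varepsilon\langle\xi,k\rangle\le\sigma(h)+\varepsilon\beta .$$

Letting $\varepsilon\downarrow0$ and then $\alpha\uparrow p(h)$ gives $p(h)\le\sigma(h)$. ∎

## 4 H-Regularity

The following is Theorem 4.1 of [2], with the hypothesis $\partial^Cf(\bar x)\neq\varnothing$ removed.

**Theorem 4.1** *Let $X$ be a Banach space with an equivalent norm that is Gâteaux differentiable off the origin. Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be l.s.c., and directionally Lipschitzian at $\bar x\in\operatorname{dom}f$. The following are equivalent:*

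(i) *$f$ is H-directionally regular at $\bar x$;*

(ii) *$\partial^Hf$ is topologically closed at $\bar x$ and $\operatorname{dom}f^\uparrow(\bar x;\cdot)=\operatorname{dom}f^H(\bar x;\cdot)$;*

(iii) *$\partial^Hf$ is sequentially closed at $\bar x$ and $\operatorname{dom}f^\uparrow(\bar x;\cdot)=\operatorname{dom}f^H(\bar x;\cdot)$.*

**Proof** By Theorem 2.1(a), Section 3 applies with $\partial=\partial^H$.

Under (i) the two domains agree and $\partial^Hf(\bar x)=\partial^Cf(\bar x)$, so Proposition 3.1 gives (ii). Clearly (ii) implies (iii).

Assume (iii). On $\operatorname{dom}p$, Proposition 3.2 turns $\sigma\le f^H(\bar x;\cdot)\le p$ into a chain of equalities. Outside $\operatorname{dom}p$, both $p$ and $f^H(\bar x;\cdot)$ equal $+\infty$. This is (i). ∎

**Remark 4.1** The norm enters only through (D), so the theorem holds in every Banach space where $\partial^H$ has that property. This covers the spaces of [2, Remark 4.1], in which $\partial^H$ is a presubdifferential in the sense of [13]. There (D) follows by applying Ekeland's principle on a small ball and then the fuzzy minimum rule that defines a presubdifferential.

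## 5 Fréchet and Proximal Regularity

The two propositions of Section 3 also give Theorems 5.1 and 5.2 of [2]. In this section only, we use Rockafellar's result [11] that $f^\uparrow(\bar x;\cdot)$ is the support function of $\partial^Cf(\bar x)$ whenever this set is nonempty.

**Theorem 5.1** *Let $X$ be an Asplund space and $\partial=\partial^F$, or let $X$ be a Hilbert space and $\partial=\partial^P$. Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be l.s.c., and directionally Lipschitzian at $\bar x\in\operatorname{dom}f$, with $\partial^Cf(\bar x)\neq\varnothing$. Let $\sigma$ be the support function of $\partial f(\bar x)$. Then $\partial f(\bar x)=\partial^Cf(\bar x)$ if and only if $\partial f$ is topologically closed at $\bar x$ and $\operatorname{dom}f^\uparrow(\bar x;\cdot)=\operatorname{dom}\sigma$.*

**Proof** Section 3 applies by Theorem 2.1(b) and (c). If $\partial f(\bar x)=\partial^Cf(\bar x)$, then $\partial f$ is topologically closed at $\bar x$ by Proposition 3.1, and $\sigma=p$ by Rockafellar's result.

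Conversely, Proposition 3.2 and the equality of the domains give $\sigma=p$ on $X$. The set $\partial f(\bar x)$ is convex, and it is weak-star closed, as one sees by taking $x_j=\bar x$ in Definition 2.1. By the separation theorem,

$$\partial f(\bar x)=\{x^*:x^*\le\sigma\}=\{x^*:x^*\le p\}=\partial^Cf(\bar x).\qquad∎$$

**Remark 5.1** The hypothesis $\partial^Cf(\bar x)\ne\varnothing$ is not written in Theorems 5.1 and 5.2 of [2]. When $\partial^Cf(\bar x)$ is empty, the "if" part is trivial, but with the convention $\sup\varnothing=-\infty$ the "only if" part can fail. For $f(x)=x^{1/3}$ on $\mathbb R$ and $\bar x=0$, one has $q(-1)=p(-1)=-\infty$ and $p(1)=+\infty$. So $f$ is directionally Lipschitzian at $0$ and $\partial f(0)=\partial^Cf(0)=\varnothing$, while $\operatorname{dom}\sigma=\mathbb R\neq\operatorname{dom}p$.
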